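# Weak Mixability for Teams of Merging Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the best of $k$ deterministic merging strategies can stay within $o(n)$ of the best expert over $n$ trials. For the games studied by Kalnishkan and Vyugin, this is possible if and only if some weighted Minkowski sum $u_1S+\dots+u_kS$ is convex, where $S$ is the real part of the set of superpredictions. Their characterization of weak mixability is the case $k=1$. The criterion extends, with one additional condition, to arbitrary outcome spaces and unbounded losses, provided some prediction has bounded loss. When it fails, we find the exact linear growth rate of the additive term for large pools of experts.

## Contents

1. Introduction
2. Preliminaries
3. Weak Mixability for Teams
4. Proof: "Only If" Part
5. Proof: "If" Part
6. The Order of the Additive Term
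7. The Size of a Team
8. Randomization Issues

## 1 Introduction

The subject of this paper is prediction with expert advice. On each trial $t$, a pool of $N$ experts announces predictions, a merging strategy $\mathfrak M$ responds with a prediction $\gamma_t$, and an outcome $\omega_t$ is revealed. Given a loss function $\lambda$, the strategy is charged

$$\mathrm{Loss}_{\mathfrak M}(n)=\sum_{t=1}^n\lambda(\omega_t,\gamma_t).$$

Its aim is to exceed the loss of the best expert by a small additive term at most.

The games that admit a constant term are the mixable ones [Vov90, Vov98]. Kalnishkan and Vyugin [KV03] called a game weakly mixable if it admits a term $o(n)$. They proved that a binary game has this property exactly when the real part $S$ of its set of superpredictions is convex. In [KV08] they extended the theorem to finite outcome spaces. Without convexity, the classical remedy is randomization; see [CBL06, Ch. 4].

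Here we keep the strategies deterministic but allow a *team* of $k$ of them, judged by its best member. The question is thus whether $N$ experts can be merged into $k$. Our main result, Theorem 1 in Sect. 3, answers it for every pair $N>k$. For the games of [KV03, KV08], merging with a term $o(n)$ is possible exactly when $u_1S+\dots+u_kS$ is convex for some probability vector $u$.

This extends both halves of the theorem of [KV03]. Some non-convex games become weakly mixable once a second strategy is allowed, and every $k$ occurs as the least sufficient team size. In other games, $k+1$ experts defeat every team of $k$ strategies, whatever $k$ is.

Theorem 1 also covers arbitrary outcome spaces, with no compactness or continuity assumptions. There convexity is insufficient even for $k=1$, and we identify the missing condition. Theorem 2 gives the exact linear rate when the criterion fails. Sect. 6 determines which sublinear orders a team can attain. Sect. 7 shows that with $d$ outcomes each new member multiplies the linear rate by at most $1-1/d$, and that this factor is optimal. Sect. 8 shows that in the binary games of [KV03] a single random seed of entropy two bits can replace convexity, and that less entropy does not always suffice.

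Teams come from inductive inference, where Pitt [Pit89] related them to probabilistic learners. In competitive analysis a team of size $k$ is an algorithm with $\log_2k$ bits of advice. Blum and Burch [BB00] combine several algorithms into a randomized one by exponential weighting, and our adversary borrows this idea. Mikkelsen [Mik16] proves that sublinear advice and unrestricted randomization are equally powerful for a broad class of problems. Cosson and Massoulié [CM24] study equally weighted teams for metrical task systems. These results do not give a criterion for a prescribed $k$, and we know of no earlier one. Equally weighted Minkowski averages are the subject of the Shapley–Folkman–Starr theorem, surveyed in [FMMZ18]. For our problem unequal weights are essential.

## 2 Preliminaries

### 2.1 On-line Prediction

A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ consists of non-empty sets $\Omega$ of outcomes and $\Gamma$ of predictions, and a function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. We write $\lambda_\gamma=\lambda(\cdot,\gamma)$. Functions on $\Omega$ are compared pointwise, numbers are identified with constant functions, and $0\cdot\infty=0$. Put $\Gamma_L=\{\gamma\mid\lambda_\gamma\le L\}$.

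Our only standing assumption is that some prediction has bounded loss. We fix a number $C\in[1,+\infty)$ and a *safe prediction* $\gamma_*\in\Gamma_C$.

A game is *regular* if $\Omega$ is finite, $\Gamma$ is compact, $\lambda$ is continuous, and the predictions all of whose losses are finite are dense in $\Gamma$. This is the setting of [KV03, KV08]; density expresses their non-degeneracy requirement. An example is the *simple prediction game* with $d$ outcomes, in which $\Gamma=\Omega=\{1,\dots,d\}$ and the loss is $0$ for a correct prediction and $1$ for a wrong one.

### 2.2 Expert Advice

A *team* is a tuple $\mathfrak M_1,\dots,\mathfrak M_k$ of deterministic merging strategies. It takes part in the following protocol.

(1) FOR $t=1,2,\dots$
(2) $\quad$ the experts $\mathcal E^{(1)},\dots,\mathcal E^{(N)}$ announce $\gamma_t^{(1)},\dots,\gamma_t^{(N)}\in\Gamma$
(3) $\quad$ the members $\mathfrak M_1,\dots,\mathfrak M_k$ announce $\gamma_{t,1},\dots,\gamma_{t,k}\in\Gamma$
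(4) $\quad$ the outcome $\omega_t\in\Omega$ is revealed
(5) END FOR

A *play* is an arbitrary sequence of experts' predictions and outcomes. We are interested in guarantees of the form

$$\min_{j\le k}\mathrm{Loss}_{\mathfrak M_j}(n)\le\min_{i\le N}\mathrm{Loss}_{\mathcal E^{(i)}}(n)+r. \tag{1}$$

Let $R_n(k,N)$ be the infimum of those $r\ge0$ for which some team, possibly depending on $n$, ensures (1) on all plays of length $n$. This quantity is at most $Cn$, is non-decreasing in $N$, and vanishes for $N\le k$.

### 2.3 Geometric Interpretation of a Game

Let $S$ be the set of bounded functions $s:\Omega\to\mathbb R$ such that $s\ge\lambda_\gamma$ for some $\gamma$. For finite $\Omega$ this is the real part of the set of superpredictions. Closures and distances refer to the uniform norm.

Let $\Delta_k$ be the set of probability vectors of length $k$. For a finite or countable probability vector $u$, let $S_u$ be the set of bounded functions $s$ such that $s\ge\sum_ju_j\lambda_{\gamma_j}$ for some predictions $\gamma_j$. If $u\in\Delta_k$, then

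$$S\subseteq S_u=u_1S+\dots+u_kS\subseteq\operatorname{conv}S.$$

Each of the sets $S$, $S_u$ and $\operatorname{conv}S$ contains every bounded function that lies above one of its elements. Define

$$g(u)=\inf\{\delta\ge0\mid\operatorname{conv}S+\delta\subseteq S_u\},$$

$$\tau(L)=\inf\{\delta\ge0\mid\min(\lambda_\gamma,L)+\delta\in\operatorname{conv}S\text{ for all }\gamma\in\Gamma\},\qquad L>0.$$

Both values are at most $C$, and $\tau$ is non-increasing. For $u\in\Delta_k$, the number $g(u)$ is the Hausdorff distance between $S_u$ and $\operatorname{conv}S$. It therefore vanishes if and only if the closure of $S_u$ is convex.

We call a game *truncatable* if $\tau(L)\to0$ as $L\to+\infty$. Bounded games are truncatable, since $\lambda\le L$ implies $\tau(L)=0$. The first assertion of the next lemma is a form of the approximation by bounded games used in [KV03, KV08].

**Lemma 1.** *A regular game is truncatable, and its sets $S_u$, $u\in\Delta_k$, are closed.*

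*Proof.* Fix $\varepsilon>0$. To each $\gamma'$ with finite losses assign the open set

$$\{\gamma\mid\lambda(\omega,\gamma')<\lambda(\omega,\gamma)+\varepsilon\text{ for all }\omega\}.$$

By density and continuity these sets cover $\Gamma$. Choose a finite subcover, and let $L$ bound the losses of the corresponding predictions $\gamma'$. For every $\gamma$, one of them satisfies $\lambda_{\gamma'}\le\min(\lambda_\gamma,L)+\varepsilon$. Hence $\tau(L)\le\varepsilon$.

The functions $\sum_ju_j\lambda_{\gamma_j}$ form a continuous image of $\Gamma^k$, and so a compact subset of $[0,+\infty]^\Omega$. The real points lying above some point of a compact set form a closed subset of $\mathbb R^\Omega$. □

**Lemma 2.** *Let $u$ be a finite or countable probability vector, $w\in\Delta_N$, and $L,\varepsilon>0$. For all $\gamma^{(1)},\dots,\gamma^{(N)}\in\Gamma$ there are predictions $\gamma_j$ such that*

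$$\sum_ju_j\lambda_{\gamma_j}\le\sum_{i=1}^Nw_i\min(\lambda_{\gamma^{(i)}},L)+\tau(L)+g(u)+\varepsilon. \tag{2}$$

*Proof.* The functions $\min(\lambda_{\gamma^{(i)}},L)+\tau(L)+\varepsilon/2$ belong to $\operatorname{conv}S$, and so does their $w$-average. Adding $g(u)+\varepsilon/2$ moves this average into $S_u$. □

### 2.4 The Results for a Single Strategy

The following is the theorem that we extend. Our proofs do not use it.

**Proposition 1 ([KV03, KV08]).** *A regular game is weakly mixable if and only if $S$ is convex.*

We do use the standard bound for exponential weights with a decreasing learning rate [KV08, CBL06, CZ10]. Its proof is recalled because our losses have a growing range.

**Proposition 2.** *Let $N\ge2$, $0<L_1\le L_2\le\dots$, and $\ell_t\in[0,L_t]^N$. Put $\eta_t=(2/L_t)\sqrt{(\ln N)/t}$, and let $w_t\in\Delta_N$ have coordinates proportional to $\exp(-\eta_t\sum_{s<t}\ell_{s,i})$. Then for all $n$*

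$$\sum_{t=1}^nw_t\cdot\ell_t\le\min_i\sum_{t=1}^n\ell_{t,i}+L_n\sqrt{n\ln N}.$$

*Proof.* The function $F_t(\eta)=-\frac1\eta\ln\bigl(\frac1N\sum_i\exp(-\eta\sum_{s\le t}\ell_{s,i})\bigr)$ is non-increasing in $\eta$ by the power mean inequality. Hoeffding's lemma gives

$$w_t\cdot\ell_t\le F_t(\eta_t)-F_{t-1}(\eta_t)+\eta_tL_t^2/8.$$

Since $\eta_t$ decreases and $F_0=0$, the differences sum to at most $F_n(\eta_n)\le\min_i\sum_t\ell_{t,i}+(\ln N)/\eta_n$. Each of $(\ln N)/\eta_n$ and $\sum_t\eta_tL_t^2/8$ is at most $\frac12L_n\sqrt{n\ln N}$. □

## 3 Weak Mixability for Teams

A game is *weakly $k$-mixable* if for every $N$ there are a team of size $k$ and a function $f_N(n)=o(n)$ such that (1) holds with $r=f_N(n)$ for all $n$ and all plays. For $k=1$ this is weak mixability. The term depends on $N$, as it does in the bounds of [KV03].

Our main result is the following.

**Theorem 1.** *For every game $\mathfrak G$ and every $k\ge1$, the following are equivalent:*

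*(a) $\mathfrak G$ is weakly $k$-mixable;*

*(b) $\liminf_{n\to\infty}R_n(k,k+1)/n=0$;*

*(c) $\mathfrak G$ is truncatable, and the closure of $u_1S+\dots+u_kS$ is convex for some $u\in\Delta_k$.*

*In particular, a regular game is weakly $k$-mixable if and only if $u_1S+\dots+u_kS$ is convex for some $u\in\Delta_k$.*

For instance, take the absolute loss $|\omega-\gamma|$ with $\omega\in\{0,1\}$, and restrict $\gamma$ to the middle-thirds Cantor set $K$. The set $S$ is not convex. However, $\frac12K+\frac12K=[0,1]$, so the game is weakly $2$-mixable.

Truncatability cannot be dropped from (c), even for $k=1$.

**Example 1.** Let $\Omega=\{1,2,\dots\}$. Let $\Gamma$ consist of the non-negative sequences $p$ with $\sum_lp_l\le1$; it is compact in the product topology. Put

$$\lambda(m,p)=m\Bigl(1-\sum_{l\le m}p_l\Bigr)+\sum_{l\le m}(l+1)2^{l+1}p_l.$$

This loss is finite, continuous and affine in $p$, so $S$ is convex. The finitely supported $p$ with sum $1$ have bounded losses and are dense.

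Suppose that $\tau(L)<1$. Since $\lambda(m,0)=m$, some $p$ satisfies $\lambda(m,p)\le\min(m,L)+1$ for all $m$. Then $p_m\le2^{-m-1}$ for all $m$, and so $\lambda(m,p)\ge m/2$, a contradiction. By Theorem 1, the game is not weakly mixable. Thus Proposition 1 fails for countable outcome spaces.

Theorem 1 has a quantitative form. For $u\in\Delta_k$, an integer $M\ge1$ and $L\ge C$, let $D(u,M,L)$ be the infimum of those $\delta\ge0$ with the following property: for all $\gamma^{(1)},\dots,\gamma^{(M)}\in\Gamma$ there are $\gamma_1,\dots,\gamma_k\in\Gamma_L$ such that

$$\sum_{j=1}^ku_j\lambda_{\gamma_j}\le\frac1M\sum_{i=1}^M\lambda_{\gamma^{(i)}}+\delta. \tag{3}$$

Put

$$\rho_k=\sup_{M}\ \inf_{u\in\Delta_k,\ L\ge C}D(u,M,L)\in[0,C].$$

**Theorem 2.** *For every game and every $k\ge1$,*

$$\sup_N\liminf_{n\to\infty}\frac{R_n(k,N)}n=\sup_N\limsup_{n\to\infty}\frac{R_n(k,N)}n=\rho_k.$$

*If the game is truncatable, then $\rho_k=\min_{u\in\Delta_k}g(u)$.*

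In Theorem 1, (a) clearly implies (b), and the last assertion follows from the equivalence and Lemma 1. Sect. 4 shows that (b) implies (c), and Sect. 5 shows that (c) implies (a). Together these two sections also prove Theorem 2.

## 4 Proof: "Only If" Part

The heart of this part is a lower bound valid for every game.

**Theorem 3.** *For every $\delta<\rho_k$ there is $N$ such that $R_n(k,N)\ge\delta n$ for all sufficiently large $n$.*

Before proving it, we relate $\rho_k$ to the geometry of $S$.

### 4.1 The Value $\rho_k$

**Lemma 3.** *(i) There is $u\in\Delta_k$ with $g(u)\le\rho_k$.*

*(ii) If the game is truncatable, then $\rho_k=\min_{u\in\Delta_k}g(u)$.*

*(iii) If $\rho_k=0$, then the game is truncatable.*

*Proof.* (i) For each $m$ choose $u^m\in\Delta_k$ and $L_m$ with $D(u^m,m!,L_m)<\rho_k+1/m$. Pass to a subsequence along which $u^m$ converges to some $u$. Along it, $\theta_m=\max\{u_j/u_j^m\mid u_j>0\}$ tends to $1$.

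Let $x$ be a convex combination of points of $S$ with rational coefficients. For large $m$, the function $x$ lies above an average of $m!$ functions of the form $\lambda_\gamma$. By (3), there are predictions $\gamma_j$ with

$$\sum_ju_j\lambda_{\gamma_j}\le\theta_m\sum_ju_j^m\lambda_{\gamma_j}\le\theta_m(x+\rho_k+1/m).$$

Since $x$ is bounded, $x+\rho_k+\varepsilon\in S_u$ for every $\varepsilon>0$. Such functions $x$ are dense in $\operatorname{conv}S$, so $g(u)\le\rho_k$.

(ii) Fix $u\in\Delta_k$ and $\varepsilon>0$, and choose $L$ with $\tau(L)\le\varepsilon$. Lemma 2 with uniform $w$ gives (3) with $\delta=g(u)+2\varepsilon$. The right-hand side of (2) is at most $L+C+2\varepsilon$. Hence every $\gamma_j$ with $u_j>0$ lies in $\Gamma_{L'}$, where

$$L'=(L+C+2\varepsilon)/\min\{u_j\mid u_j>0\}.$$

The other $\gamma_j$ can be replaced by $\gamma_*$. Thus $D(u,M,L')\le g(u)+2\varepsilon$ for all $M$, and so $\rho_k\le g(u)$. Now apply (i).

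(iii) Given $\varepsilon>0$, choose $u$ and $L$ with $D(u,1,L)<\varepsilon$. For every $\gamma$, the left-hand side of (3) is then an element of $\operatorname{conv}S$ lying below both $L$ and $\lambda_\gamma+\varepsilon$. Therefore $\tau(L)\le\varepsilon$. □

### 4.2 Construction of a Play

We now prove Theorem 3. Fix $0<\delta<\rho_k$ and $\varepsilon\in(0,1)$. It suffices to find $N$ such that $R_n(k,N)\ge(\delta-5C\varepsilon)n$ for all large $n$.

The adversary will weight the members of the team exponentially and attack their weighted average. This fails if the members make predictions with very large possible losses. Such predictions will be punished separately, on a bounded number of trials, and the pool will contain experts who play safe around those trials.

Choose $M$ such that $D(u,M,L)>\delta$ for all $u\in\Delta_k$ and $L\ge C$. For each such pair $(u,L)$ there is a *hard tuple* $\gamma^{(1)},\dots,\gamma^{(M)}$, meaning that for all $\gamma_1,\dots,\gamma_k\in\Gamma_L$ some outcome $\omega$ satisfies

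$$\sum_ju_j\lambda(\omega,\gamma_j)>\frac1M\sum_i\lambda(\omega,\gamma^{(i)})+\delta. \tag{4}$$

Put

$$h=\lceil2Ck/\varepsilon^2\rceil,\qquad m=\lceil2kh/\varepsilon\rceil,\qquad N=M2^m.$$

These numbers do not depend on $n$. Put also

$$L=\varepsilon^2n/k,\qquad\eta=\varepsilon/L,$$

and let $n$ be so large that $n\ge m$ and $L\ge C$. Divide the $n$ trials into $m$ blocks of at most $2n/m$ trials each. Index the experts by pairs $(i,B)$, where $1\le i\le M$ and $B$ is a set of blocks.

Take any team. We maintain numbers $A_1,\dots,A_k$, initially $0$. A member is *active* until it has received $h$ penalties. Trial $t$ proceeds as follows.

1. Let $u\in\Delta_k$ have coordinates proportional to $e^{-\eta A_j}$, and take a hard tuple $\gamma_t^{(1)},\dots,\gamma_t^{(M)}$ for $(u,L)$. Expert $(i,B)$ predicts $\gamma_*$ if $t$ lies in a block from $B$, and $\gamma_t^{(i)}$ otherwise.

2. If some active member responds with a prediction outside $\Gamma_L$, select one such member and give it a penalty. Choose $\omega_t$ so that its loss exceeds $L$. The numbers $A_j$ stay unchanged.

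3. Otherwise call the trial *ordinary*. Let $\gamma_j$ be the prediction of $\mathfrak M_j$ if that member is active, and $\gamma_*$ if it is not. All these predictions lie in $\Gamma_L$. Choose $\omega_t$ satisfying (4), and add $z_j=\lambda(\omega_t,\gamma_j)$ to $A_j$ for each $j$.

### 4.3 Comparison of the Losses

Let $E$ be the loss of the best expert after $n$ trials, and let $T$ be the set of ordinary trials. Put

$$X=\sum_{t\in T}\frac1M\sum_i\lambda(\omega_t,\gamma_t^{(i)}).$$

This sum is finite by (4).

At most $kh$ trials are not ordinary. Let $B$ be the set of blocks containing them. These blocks cover at most $2khn/m\le\varepsilon n$ trials. Averaging over $i$ the losses of the experts $(i,B)$ bounds $E$ in terms of $X$. Moreover, some expert always predicts $\gamma_*$. Thus

$$|T|\ge(1-\varepsilon)n,\qquad E\le X+C\varepsilon n,\qquad E\le Cn. \tag{5}$$

A member that is inactive at the end has lost more than $hL\ge2Cn\ge E+\delta n$.

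A member $\mathfrak M_j$ that is still active has lost at least $A_j$. To estimate $A_j$, consider $W=\sum_le^{-\eta A_l}$, which starts at $k$. For $0\le y\le\varepsilon$ we have $e^{-y}\le1-(1-\varepsilon)y$. Since $0\le\eta z_l\le\varepsilon$, an ordinary trial multiplies $W$ by

$$\sum_lu_le^{-\eta z_l}\le\exp\Bigl(-(1-\varepsilon)\eta\sum_lu_lz_l\Bigr).$$

At the end $e^{-\eta A_j}\le W$, so (4) gives

$$A_j\ge(1-\varepsilon)(X+\delta|T|)-\frac{\ln k}\eta.$$

Using (5), $\delta\le C$ and $C\ge1$, we get

$$(1-\varepsilon)X\ge E-2C\varepsilon n,\qquad(1-\varepsilon)\delta|T|\ge\delta n-2C\varepsilon n,\qquad\frac{\ln k}\eta=\frac{\varepsilon n\ln k}k\le C\varepsilon n.$$

Hence every member loses at least $E+(\delta-5C\varepsilon)n$. Theorem 3 follows. □

### 4.4 Reduction to $k+1$ Experts

Given $N+1$ experts, merge the first $N$ by a team of size $k$. Then regard its members and the last expert as a new pool, and merge them by a second team. This shows that

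$$R_n(k,N+1)\le R_n(k,N)+R_n(k,k+1).$$

By induction, $R_n(k,N)\le(N-k)R_n(k,k+1)$ for $N>k$.

If (b) holds, then $\liminf_nR_n(k,N)/n=0$ for every $N$. Theorem 3 gives $\rho_k=0$, and parts (i) and (iii) of Lemma 3 give (c).

## 5 Proof: "If" Part

### 5.1 Truncatable Games

The following algorithm weights the experts as the Weak Aggregating Algorithm of [KV03, KV08] does, but spreads the resulting mixture over a team. Its parameters are a finite or countable probability vector $u$ and a non-decreasing sequence $L_t>0$. We may assume that $N\ge2$.

(1) $l_i:=0$ for $i=1,\dots,N$
(2) FOR $t=1,2,\dots$
(3) $\quad\eta_t:=(2/L_t)\sqrt{(\ln N)/t}$ and $w_i:=e^{-\eta_tl_i}/\sum_{i'}e^{-\eta_tl_{i'}}$ for all $i$
(4) $\quad$ receive $\gamma_t^{(1)},\dots,\gamma_t^{(N)}$
(5) $\quad$ find predictions $\gamma_j$ satisfying (2) with $L=L_t$ and $\varepsilon=2^{-t}$
(6) $\quad$ let $\mathfrak M_j$ announce $\gamma_j$ for each $j$, and receive $\omega_t$
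(7) $\quad l_i:=l_i+\min(\lambda(\omega_t,\gamma_t^{(i)}),L_t)$ for all $i$
(8) END FOR

**Theorem 4.** *For every game, every play and every $n$, the algorithm ensures*

$$\sum_ju_j\mathrm{Loss}_{\mathfrak M_j}(n)\le\min_i\mathrm{Loss}_{\mathcal E^{(i)}}(n)+g(u)n+\sum_{t=1}^n\tau(L_t)+L_n\sqrt{n\ln N}+1. \tag{6}$$

*Proof.* Evaluate (2) at $\omega_t$ and sum over $t$. Then apply Proposition 2 to the truncated losses, which do not exceed the true ones. □

Assume (c). Take $u\in\Delta_k$ with $g(u)=0$, and let $L_t=t^{1/4}$. Since $\tau(L_t)\to0$, the additive term in (6) is $o(n)$. The best member loses no more than the weighted average of the members, so (a) holds. This completes the proof of Theorem 1.

**Remark 1.** If $\lambda\le L$ and $g(u)=0$, the choice $L_t=L$ gives the term $L\sqrt{n\ln N}+1$.

### 5.2 General Games

It remains to prove the upper bound in Theorem 2, without assuming truncatability. Fix $N\ge2$, $\varepsilon>0$ and an integer $M\ge CN/\varepsilon$. Choose $u$ and $L$ with $D(u,M,L)<\rho_k+\varepsilon$.

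Given $w\in\Delta_N$ and the experts' predictions, form an $M$-tuple with $\lfloor Mw_i\rfloor$ copies of each $\gamma^{(i)}$. Fill the remaining places, of which there are fewer than $N$, with $\gamma_*$. By (3), there are $\gamma_j\in\Gamma_L$ such that $z=\sum_ju_j\lambda_{\gamma_j}$ satisfies

$$z\le L\qquad\text{and}\qquad z\le\sum_{i:\,w_i\ge1/M}w_i\lambda_{\gamma^{(i)}}+\rho_k+2\varepsilon.$$

These inequalities imply

$$z\le\sum_iw_i\min(\lambda_{\gamma^{(i)}},ML)+\rho_k+2\varepsilon. \tag{7}$$

Indeed, fix $\omega$. If $\lambda(\omega,\gamma^{(i)})>ML$ for some $i$ with $w_i\ge1/M$, then the right-hand side of (7) is at least $L$, and the first inequality applies. Otherwise the second one applies.

Run the algorithm with $L_t=ML$, using (7) in place of (2). Proposition 2 gives

$$R_n(k,N)\le(\rho_k+2\varepsilon)n+ML\sqrt{n\ln N}.$$

Hence $\limsup_nR_n(k,N)/n\le\rho_k$. With Theorem 3 and Lemma 3(ii), this proves Theorem 2.

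## 6 The Order of the Additive Term

Let $\widehat{\mathfrak G}$ be the game whose predictions are the finitely supported probability distributions on $\Gamma$ and whose loss is the expectation of $\lambda$. Write $\widehat R_n(N)$ for the quantity $R_n(1,N)$ in this game. Once the criterion of Theorem 1 holds, a team attains the same polynomial orders as a single strategy in $\widehat{\mathfrak G}$.

**Theorem 5.** *If $\mathfrak G$ is weakly $k$-mixable, then for all $N\ge k$ and all $n$*

$$R_n(k,N)\le\widehat R_n(N)\le\sum_{s=1}^\infty2^{-s}R_{2^sn}(k,kN^2). \tag{8}$$

*Consequently, for any game and any $\alpha\in[0,1)$, we have $R_n(k,N)=O(n^\alpha)$ for every $N$ if and only if the game is weakly $k$-mixable and $\widehat R_n(N)=O(n^\alpha)$ for every $N$.*

*Proof.* By Theorem 1, the game is truncatable and $g(u)=0$ for some $u\in\Delta_k$. Lemma 2 with large $L$ shows that any prediction in $\widehat{\mathfrak G}$ can be *split* into $k$ predictions in $\mathfrak G$ whose $u$-average loss exceeds its loss by an arbitrarily small constant. Splitting the predictions of a strategy for $\widehat{\mathfrak G}$ proves the first inequality in (8).

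We can also split each expert in $\widehat{\mathfrak G}$ into $k$ experts in $\mathfrak G$. Applying Theorem 4 to the enlarged pool and announcing the $u$-mixture of the members' predictions shows that $\widehat R_n(N)=o(n)$. Alternatively, we can merge the enlarged pool by any team and then merge its members by a strategy for $\widehat{\mathfrak G}$. This gives

$$\widehat R_{2n}(N^2)\le R_{2n}(k,kN^2)+\widehat R_{2n}(k). \tag{9}$$

Next we use a standard product construction (cf. [HKW98]) to show that

$$2\widehat R_n(N)\le\widehat R_{2n}(N^2). \tag{10}$$

Let $0\le r<\widehat R_n(N)$, and take any strategy for $N^2$ experts indexed by pairs $(i,i')$. On the first $n$ trials let the experts' predictions depend only on $i$. On some such play, the strategy's loss exceeds that of some index $i$ by more than $r$. Fix this play and repeat the argument on the next $n$ trials, with predictions depending only on $i'$. The strategy then trails the resulting expert $(i,i')$ by more than $2r$, which proves (10).

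Since $N\ge k$, inequalities (9) and (10) give

$$\widehat R_n(N)\le\tfrac12R_{2n}(k,kN^2)+\tfrac12\widehat R_{2n}(N).$$

Iterating, and using $2^{-s}\widehat R_{2^sn}(N)\to0$, we obtain the second inequality in (8). The last assertion follows from (8), Theorem 1 and the convergence of $\sum_s2^{s(\alpha-1)}$. □

## 7 The Size of a Team

### 7.1 A Special Case

We first compute $\rho_k$ for a family of regular binary games.

**Example 2.** Take the absolute loss with $\Omega=\{0,1\}$ and $\Gamma=[0,a]\cup[1-a,1]$, where $0\le a\le1/2$. Then

$$\rho_k=\frac{\max(0,\,1-2^ka)}{2(2^k-1)}. \tag{11}$$

To see this, put $V=u_1\Gamma+\dots+u_k\Gamma$. The set $S_u$ consists of the points above some $(v,1-v)$ with $v\in V$, and $\operatorname{conv}S$ has the same description with $v\in[0,1]$. Hence $g(u)$ is half the length of the longest gap of $V$ in $[0,1]$.

The set $V$ contains $0$ and $1$. It is the union of the $2^k$ intervals $(1-a)\sum_{j\in J}u_j+[0,a]$, where $J\subseteq\{1,\dots,k\}$. So it has at most $2^k-1$ gaps, of total length at least $1-2^ka$. This gives the lower bound in (11). The weights $u_j=2^{j-1}/(2^k-1)$ space the intervals evenly and attain it.

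For $k\ge2$ and $a=2^{-k}$, the game is weakly $k$-mixable but not weakly $(k-1)$-mixable. An equally weighted sum would need $2^k-1$ terms to be convex. For $a=0$ we get the binary simple prediction game, where $\rho_k=1/(2^{k+1}-2)$.

### 7.2 Convergence of $\rho_k$

**Theorem 6.** *Every truncatable game with $d\ge2$ outcomes satisfies $\rho_{k+1}\le(1-1/d)\rho_k$. The factor cannot be decreased, because the simple prediction game with $d$ outcomes satisfies*

$$\rho_k\ge\frac{(1-1/d)^k}{d(d-1)}.$$

We need two lemmas. The first is a case of a bound of Schneider [Sch75]; see also [FMMZ18, Sect. 2.3].

**Lemma 4.** *If $|\Omega|=d\ge2$, then $\operatorname{conv}S\subseteq\frac1dS+(1-\frac1d)\operatorname{conv}S$.*

*Proof.* Let $x$ lie in the convex hull $P$ of finitely many points of $S$. Take the largest $c\ge0$ with $x-c\in P$. Then $x-c$ lies in a supporting hyperplane of $P$. By Carathéodory's theorem in that hyperplane, $x-c$ is a convex combination of at most $d$ points of $S$. Adding $c$ to these points shows the same for $x$. One of the coefficients is at least $1/d$, and we separate weight $1/d$ from it. □

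**Lemma 5.** *Consider the simple prediction game with $d\ge2$ outcomes. Let $u_1\ge u_2\ge\dots$ be a finite or countable probability vector, and put $r_j=\sum_{l\ge j}u_l$. Then for all $j$*

$$u_j\le\frac{r_{j+1}}{d-1}+d\,g(u).$$

*Proof.* Suppose that $u_j>r_{j+1}/(d-1)+d\delta$ for some $\delta>g(u)$. For $y$ slightly larger than $r_{j+1}/(d-1)+\delta$, we have

$$y+(d-1)\delta<u_j,\qquad(d-1)y<r_{j+1}+u_j\le1.$$

Consider the distribution $q=(y,\dots,y,1-(d-1)y)$ on $\Omega$. Since $1-q\in\operatorname{conv}S$, we have $1-q+\delta\in S_u$. Thus there are predictions $\gamma_l$ for which the distribution $v(\omega)=\sum_{l:\gamma_l=\omega}u_l$ satisfies $v\ge q-\delta$. Both $v$ and $q$ sum to $1$, so also $v\le q+(d-1)\delta$.

For $\omega<d$ we get $v(\omega)<u_j$, so only indices $l>j$ contribute to $v(\omega)$. Therefore

$$r_{j+1}\ge\sum_{\omega<d}v(\omega)\ge(d-1)(y-\delta)>r_{j+1},$$

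a contradiction. □

*Proof of Theorem 6.* For $u\in\Delta_k$ put $u'=(1/d,(1-1/d)u)\in\Delta_{k+1}$. Lemma 4 gives $g(u')\le(1-1/d)g(u)$. The first claim now follows from Lemma 3(ii).

For the second, take a minimizer $u$ of $g$, sorted in decreasing order, and put $c=d(d-1)\rho_k$. Lemma 5 can be rewritten as

$$r_j+c\le\frac d{d-1}(r_{j+1}+c).$$

Since $r_1=1$ and $r_{k+1}=0$, it follows that $1\le c\,(d/(d-1))^k$. □

## 8 Randomization Issues

A strategy *with seed $u$* draws an index $j$ from a finite or countable distribution $u$ before the first trial. It then follows a deterministic strategy $\mathfrak M_j$ forever. On a play fixed independently of the draw, its expected loss is $\sum_ju_j\mathrm{Loss}_{\mathfrak M_j}(n)$.

Call $u$ *sufficient* if, for every $N$, some strategy with seed $u$ has expected loss at most that of the best expert plus $o(n)$, uniformly over plays.

**Theorem 7.** *Let $\mathfrak G$ be truncatable.*

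*(i) A seed $u$ is sufficient if and only if $g(u)=0$. Hence $\mathfrak G$ is weakly $k$-mixable if and only if some seed with at most $k$ values is sufficient.*

*(ii) If $|\Omega|=d\ge2$, the seed $u_j=\frac1d(1-\frac1d)^{j-1}$, $j\ge1$, is sufficient. Its entropy is*

$$H_d=d\log_2d-(d-1)\log_2(d-1)<\log_2(ed).$$

*(iii) In the simple prediction game with $d$ outcomes, every sufficient seed has entropy at least $H_d$.*

*Proof.* (i) If $g(u)=0$, apply Theorem 4 with $L_t=t^{1/4}$.

If $g(u)>0$, there are $x\in\operatorname{conv}S$ and $\delta>0$ with $x+2\delta\notin S_u$. Approximating the coefficients of $x$ by rationals, we find predictions such that $\bar x=\frac1N\sum_i\lambda_{\gamma^{(i)}}\le x+\delta$. Then $\bar x+\delta\notin S_u$. Let expert $i$ always predict $\gamma^{(i)}$. On every trial there is an outcome $\omega$ with

$$\sum_ju_j\lambda(\omega,\gamma_{t,j})>\bar x(\omega)+\delta.$$

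These outcomes do not depend on the draw, and they force an additive term of at least $\delta n$. The second assertion of (i) follows from Theorem 1.

(ii) Let $x\in\operatorname{conv}S$. Repeated use of Lemma 4 gives $s_1,s_2,\ldots\in S$ such that for every $m$

$$x=\sum_{j\le m}u_js_j+(1-1/d)^mx_m,\qquad x_m\in\operatorname{conv}S.$$

Since $x_m\ge0$, we get $x\ge\sum_ju_js_j$. Thus $x\in S_u$, and $g(u)=0$. The entropy of this geometric distribution is $d\,\phi(1/d)=H_d$, where $\phi$ is the binary entropy function.

(iii) Discard the zero coordinates of $u$ and sort the others in decreasing order. By (i) and Lemma 5, $p_j=u_j/r_j\le1/d$ for all $j$. Reveal the index by asking in turn whether it equals $1,2,\dots$. The chain rule shows that its entropy is at least

$$\sum_jr_j\phi(p_j)=\sum_ju_j\frac{\phi(p_j)}{p_j}\ge d\,\phi(1/d),$$

because $\phi(p)/p$ is decreasing. □

For the binary simple prediction game, the strategy in (ii) is the familiar way of simulating a biased coin by a randomly chosen binary digit of its bias; cf. [KY76]. Since $H_2=2$, Theorem 7 shows that two bits of entropy, drawn once, suffice for every regular binary game, bounded or not. No smaller amount suffices for all such games.
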